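# How Far Can Poles Be Trusted? A Sharp Frequency-Domain Step-Size Rule for Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameters of game optimizers are often selected by locating poles on bilinear and quadratic games. We determine what this calculation guarantees on nonlinear games. Consider any fixed-coefficient method that evaluates one gradient per step and remembers $m$ iterates and gradients. Suppose its poles are stable on all scalar quadratic games up to step size $\gamma$. We prove that with step size $\gamma/(Cm)$ it converges on every solvable monotone game with the same Lipschitz constant, in every dimension. The constant $C$ is absolute, so the guarantee is uniform over all hyperparameters. The factor $m$ cannot be improved: we construct methods that cycle on strongly convex–strongly concave games at a step size $\Omega(m)$ times smaller than their poles allow.

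## 1. Introduction

Gradient descent can spiral away from the equilibrium of a game. The usual remedies, such as optimism [12], momentum and Lookahead averaging [21], bring hyperparameters that must be chosen together with the step size.

Sanyal and Chavdarova [14] make this choice in the frequency domain. They transform the dynamics on a bilinear or quadratic game and require stable poles. They also suggest that the approach may extend to locally linear operators. Linearization, however, only describes a neighborhood of the equilibrium. Farther away, a nonlinear operator moves energy between frequencies, which no pole calculation detects.

Two observations let us control this effect:
*(i)* an optimizer with stable poles can supply energy only at frequencies where its gain is low;
*(ii)* a monotone Lipschitz operator must dissipate energy in order to move an oscillation to those frequencies.
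We use them to answer the following question:

> *By how much must a step size selected from the poles be reduced to guarantee global convergence on all monotone games?*

**Contributions.** Let $h_{\rm pole}$ be the supremum of the normalized step sizes allowed by the poles. Let $h_{\rm mon}$ be the supremum of those that are safe on all monotone Lipschitz games. We prove that

$$\sup\Big\{\frac{h_{\rm pole}}{h_{\rm mon}}:\ \text{one-gradient methods with memory at most } m \text{ and } h_{\rm pole}>0\Big\}=\Theta(m).$$

- We give an explicit frequency-domain criterion for convergence on nonlinear monotone games (Theorem 2).
- We show that every method with stable poles meets this criterion after its step size is divided by $O(m)$ (Theorems 1 and 3).
- We construct a nonlinear resonance that makes this loss unavoidable (Theorem 4).

**Related works.** Spectral tuning for linear games is well developed [2]. Xue and Bailey [18] transfer guarantees from scalar games to network zero-sum games, whose operators are also linear. Sanyal et al. [15] tune Lookahead by treating rotations as the worst case among monotone Lipschitz operators. Theorem 4 shows that linear games are not the worst case in general.

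For nonlinear games, Anagnostides and Panageas [1] analyze methods with memory in the frequency domain, assuming co-coercivity. Zhang et al. [20] compute certificates for individual methods on strongly monotone games.

The closest result is Dahlquist's theorem [4]. A multistep method that is linearly stable on a whole half-plane is, in its one-leg form, stable for all monotone operators. There is also a version for disks. Explicit methods fall outside both statements here. They are never stable on a half-plane, and a disk containing the rotations $\pm \mathrm i h$ also contains negative numbers, on which they diverge.

The relevant region is instead a half-disk, whose linear theory is developed in [7, 17]. Our question is a vector-valued form of Kalman's conjecture, which is false in its scalar form [6]. The factor $m$ parallels the sharp linear factor in the Kreiss matrix theorem [16]. We use stability multipliers [19, 10] and the homotopy idea of [8]. Other borrowed tools are credited where they appear.

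## 2. Preliminaries

We write $\sigma$ for the shift $(\sigma z)_n=z_{n+1}$, and $\Delta=\sigma-1$. Points on the unit circle are written $\zeta=e^{\mathrm i\theta}$.

**Problem.** We seek a zero of an operator $F\colon\mathbb R^d\to\mathbb R^d$, and assume that one exists. The operator is monotone and $L$-Lipschitz:

$$\langle F(z)-F(z'),z-z'\rangle\ge0,\qquad \|F(z)-F(z')\|\le L\|z-z'\|. \tag{Mon}$$

For a smooth convex–concave game $\min_x\max_y f(x,y)$, the operator is $F=(\nabla_xf,-\nabla_yf)$. The test problems are the scalar quadratic games

$$\min_{x\in\mathbb R}\max_{y\in\mathbb R}\ \tfrac\mu2x^2+\omega xy-\tfrac\mu2y^2,\qquad \mu\ge0. \tag{QD}$$

In the coordinate $x-\mathrm iy$, their operator is multiplication by $\mu+\mathrm i\omega$. The case $\mu=0$ is bilinear.

**Optimization methods.** A *method with memory $m$* starts from arbitrary $z_0,\dots,z_{m-1}$ and iterates

$$z_{n+m}+\sum_{j<m}a_jz_{n+j}=-\gamma\sum_{j<m}b_jF(z_{n+j}), \tag{Mem}$$

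with real coefficients. Put $a(\zeta)=\zeta^m+\sum_{j<m} a_j\zeta^j$ and $b(\zeta)=\sum_{j<m} b_j\zeta^j$. We assume that $a$ and $b$ are coprime. We also assume that $a=(\zeta-1)\tilde a$, with all roots of $\tilde a$ in the open unit disk. This says that equilibria are fixed points and that the iterates converge when $F=0$.

The class contains optimistic gradient descent, positive and negative momentum, and their combinations. It also contains the variant of Lookahead that spreads its averaging over the $k\ge2$ inner steps, as in elastic averaging [22]:

$$\tilde z_n=z_n-\gamma F(z_n),\qquad z_{n+1}=\tilde z_n-\tfrac{1-\alpha}k(\tilde z_n-\phi_n),\qquad \phi_{n+1}=\phi_n+\tfrac\alpha k(\tilde z_n-\phi_n). \tag{sLA}$$

Eliminating the slow weights $\phi_n$ gives a method with $m=2$, for every $k$ and every $\alpha\in(0,1)$.

**Linear system stability.** A method passes the *pole test at level $h>0$* if

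$$a(\zeta)+\lambda b(\zeta)\ne0\qquad\text{whenever }|\zeta|\ge1,\quad \Re\lambda\ge0,\quad 0<|\lambda|\le h. \tag{Pole}$$

Equivalently, it converges on every game (QD) with $\gamma L\le h$.

Let $h_{\rm pole}$ be the supremum of these levels. Let $h_{\rm mon}$ be the supremum of the levels $h$ such that (Mem) converges to a zero of $F$ for every $d$, every $F$ as above, every initialization and every $0<\gamma\le h/L$. An empty supremum is $0$. Since (QD) is monotone, $h_{\rm mon}\le h_{\rm pole}$.

**Frequency domain.** The transfer function of the method is $G=b/a$. A *filter* is a function $N(\zeta)=\sum_{l\in\mathbb Z}c_l\zeta^l$ on the unit circle with $\|N\|_1:=\sum_l|c_l|<\infty$. It is *real* if all $c_l$ are real.

## 3. Pole Test & Convergence on Monotone Games

**Theorem 1 (Safe step size).** *There is an absolute constant $C$ such that every method with memory $m$ satisfies*

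$$\frac{h_{\rm pole}}{Cm}\ \le\ h_{\rm mon}\ \le\ h_{\rm pole}.$$

**Interpretation.** The loss depends only on the length of the memory. It does not grow when a momentum parameter approaches one, or when the hyperparameters approach the boundary of their stability region. For (sLA), a single constant serves all pairs $(k,\alpha)$.

Theorem 1 follows by applying the next two theorems at every level $h<h_{\rm pole}$. Define the low-gain and high-gain bands

$$\Theta_{\rm low}=\{\theta: h|G(e^{\mathrm i\theta})|\le1\},\qquad \Theta_{\rm high}=\{\theta:h|G(e^{\mathrm i\theta})|\ge20\}.$$

The second contains a neighborhood of the pole at $\theta=0$. A finite family of real filters $N_j$ *separates the bands at cost $K\ge1$* if

$$\sum_j|N_j|^2\ge1\ \text{ on }\Theta_{\rm low},\qquad N_j=0\ \text{ on }\Theta_{\rm high}\text{ for all }j,\qquad\sum_j\|N_j\|_1^2\le K.$$

**Theorem 2 (Frequency-domain criterion).** *Suppose that (Pole) holds at level $h$ and that the bands can be separated at cost $K$. Then the method converges to a zero of every solvable problem satisfying (Mon), provided that*

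$$0<\gamma L\le\frac h{32K}. \tag{Mon-Cond}$$

*If $F$ is strongly monotone, the convergence is linear.*

**Theorem 3 (Cost of separation).** *If a method with memory $m$ satisfies (Pole), then its bands can be separated at cost $Cm$, where $C$ is absolute.*

The proofs are in Appendices A and B.

**Interpretation.** The cost measures how much the two bands interleave. Suppose that, for some $\theta_0\le\pi/2$, the high-gain band lies in $[-\theta_0,\theta_0]$ and the low-gain band avoids $(-2\theta_0,2\theta_0)$. A single trapezoidal high-pass filter, of norm at most $4$, then separates them. For such methods $\gamma L\le h/512$ is safe, however long the memory.

## 4. Nonlinear Resonance & Sharpness

**Theorem 4 (The factor $m$ is necessary).** *There is an absolute constant $C$ such that, for every sufficiently large integer $q$, there exist*

- *a method with memory at most $4q+2$ and $h_{\rm pole}\ge1/7$, and*
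- *a strongly convex–strongly concave game whose operator is $(C/q)$-Lipschitz,*

*on which the method with $\gamma=1$ has a nonconstant periodic orbit. In particular, $h_{\rm mon}\le 7Ch_{\rm pole}/q$.*

The proof is in Appendix C.

**Interpretation.** The method's transfer function has $q$ narrow notches. A quadratic game would need a gain of $1/3$ to sustain an oscillation at a notch, and our game is far too flat to provide it. Instead, the game reconstructs the notch frequencies from a large oscillation at other frequencies. Reconstruction costs dissipation, but one payment serves all $q$ notches.

The restriction to one gradient per step is also needed. Let $\mathrm{RK4}(z)$ denote the classical Runge–Kutta step of size $\gamma$ for $\dot z=-F(z)$.

**Proposition 5 (Several gradients per step).** *The method*

$$z_+=\mathrm{RK4}(z)+\gamma\big[F(z+\gamma F(z))+F(z-\gamma F(z))-2F(z)\big]$$

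*converges on (QD) when $\gamma L$ is small. There is a monotone $2$-Lipschitz operator on $\mathbb R^2$, with a unique zero, on which it has a nonconvergent run for every sufficiently small $\gamma$.*

The proof is in Appendix D.

## 5. Discussion

For one-gradient methods, poles computed on two-dimensional games determine the globally safe step size up to a factor proportional to the memory. For short memories, or for well-separated gain bands, the loss is an absolute constant. We have not optimized the constants.

The results concern unconstrained games. They do not cover Lookahead with periodic synchronization, which uses several gradients per outer step. Proposition 5 shows that such methods require more information than their poles. It remains open whether filter inequalities like those below determine $h_{\rm mon}$ up to an absolute constant for each individual method.

## Appendix A. Convergence Analysis in the Frequency Domain

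This appendix proves Theorem 2. Replace $b$ by $hb$ and $\gamma F$ by $\gamma F/h$, and translate a zero of $F$ to the origin. We may then assume that

$$h=\gamma=1,\qquad F(0)=0,\qquad F\text{ is }\ell\text{-Lipschitz with }\ell=\frac1{32K}.$$

With $u_n=F(z_n)$, the method reads $a(\sigma)z=-b(\sigma)u$. Constants in this appendix may depend on the method and the filters. None of them enters the step-size condition.

### A.1 Filtering a monotone operator

The first lemma says that the Lipschitz bound survives filtering, up to a dissipation term. Inequality (1) in its proof combines two known facts: the transportation formula for enlargements of monotone operators [3], and an estimate for Lipschitz operators from [9].

**Lemma 6.** *Let $u_l=F(z_l)$, and let $c\ne0$ be a finite real sequence with positive and negative parts $c^\pm$. Define*

$$\pi^\pm=\frac{c^\pm}{\|c\|_1},\qquad \bar z^\pm=\sum_l\pi_l^\pm z_l,\qquad \bar u^\pm=\sum_l\pi^\pm_lu_l,\qquad \Gamma^\pm=\sum_l\pi_l^\pm\langle u_l,z_l\rangle-\langle\bar u^\pm,\bar z^\pm\rangle.$$

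*Then*

$$\Big\|\sum_l c_lu_l\Big\|^2\le2\ell^2\Big\|\sum_l c_lz_l\Big\|^2+16\ell\|c\|_1^2\,(\Gamma^++\Gamma^-).$$

*Proof.* Fix a sign and omit it. Complete $\pi$ to a probability distribution by putting the missing mass at the origin. For any point $w$, averaging the monotonicity inequalities between $w$ and these points gives

$$0\le\langle F(w)-\bar u,\,w-\bar z\rangle+\Gamma.$$

Put $e=F(\bar z)-\bar u$ and take $w=\bar z-e/(2\ell)$. By Lipschitz continuity, the inner product is at most $-\|e\|^2/(2\ell)+\|e\|^2/(4\ell)$. Hence

$$\|F(\bar z)-\bar u\|^2\le4\ell\,\Gamma. \tag{1}$$

Since $\sum_l c_lu_l=\|c\|_1(\bar u^+-\bar u^-)$, and likewise for $z$, we obtain

$$\Big\|\sum_l c_lu_l\Big\|\le\ell\Big\|\sum_l c_lz_l\Big\|+2\|c\|_1\sqrt\ell\,\big(\sqrt{\Gamma^+}+\sqrt{\Gamma^-}\big).$$

Squaring proves the lemma. ∎

A *window form* is an expression $Q_n(\xi)=\sum_{i,j=0}^Jq_{ij}\langle\xi_{n+i},\xi_{n+j}\rangle$ with real $q_{ij}$. Its *symbol* is $\sum_{i,j} q_{ij}\cos((i-j)\theta)$. For real polynomials $P_1,P_2$, the form $\langle(P_1(\sigma)\xi)_n,(P_2(\sigma)\xi)_n\rangle$ has symbol $\Re(P_1\overline{P_2})$.

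**Lemma 7.** *If the symbol of $Q$ is nonpositive, then for every sequence $\xi$ and all $n_0\le n_1$,*

$$\sum_{n=n_0}^{n_1}Q_n(\xi)\le C_Q\max\big\{\|\xi_l\|^2: l\in[n_0,n_0+J]\cup[n_1,n_1+J]\big\}.$$

*Proof.* Set $\xi$ to zero outside $[n_0,n_1+J]$. By Parseval's identity, the sum of $Q_n$ over all $n\in\mathbb Z$ is then nonpositive. The terms with $n_0\le n\le n_1$ are unchanged. At most $2J$ other terms are nonzero, and they involve only the listed indices. ∎

### A.2 The energy estimate

**A frequency inequality.** On the unit circle, put $p=\Re(a\bar b)$ and $\Sigma=\sum_j|N_j|^2$. Suppose that $\zeta\ne1$ and $|a(\zeta)|\le|b(\zeta)|$. Then $\lambda=-a(\zeta)/b(\zeta)$ satisfies $0<|\lambda|\le1$, so (Pole) forces $\Re\lambda<0$. Therefore

$$p>0\quad\text{on }\{|a|\le|b|\}\setminus\{1\}. \tag{2}$$

We claim that, for some $\delta>0$,

$$(|a|^2-2\ell^2|b|^2)\,\Sigma+tp\ \ge\ 2\delta|\zeta-1|^{2m}\qquad\text{for all }|\zeta|=1,\ \ t\in[\tfrac14,\tfrac45]. \tag{3}$$

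On $\Theta_{\rm low}=\{|b|\le|a|\}$, the left side is at least $(1-2\ell^2-\frac45)|a|^2$. This is bounded away from zero, because $a$ and $b$ have no common root.

On $\{|a|\le|b|\}$, the first term is nonnegative, because $\Sigma$ vanishes unless $|b|<20|a|$, and $800\ell^2<1$. By (2), the only zero of $p$ on this compact set is $\zeta=1$. That zero has order at most $2m$, since $p$ is a nonzero trigonometric polynomial of degree at most $m$. This proves (3).

**Reduction to finite filters.** Each $N_j$ vanishes near $\zeta=1$. Hence $N_j=(\zeta-1)^mM_j$, where $M_j$ is the product of $N_j$ and a smooth function, and is again a real filter.

Truncate the series of each $M_j$ far enough out. This changes $\|N_j\|_1$ arbitrarily little, and changes $\Sigma$ by an arbitrarily small multiple of $|\zeta-1|^{2m}$. Then multiply by a power of $\zeta$. We may thus assume that the $N_j$ are nonzero polynomials, that $\sum_j\|N_j\|_1^2\le1.1K$, and that (3) holds with $\delta$ in place of $2\delta$.

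**Return to the time domain.** Choose polynomials with $P_1a-P_2b=1$, and set $\xi=P_1(\sigma)u+P_2(\sigma)z$. The recursion gives

$$u=a(\sigma)\xi,\qquad z=-b(\sigma)\xi.$$

So $\langle u_n,z_n\rangle$ is a window form in $\xi$ with symbol $-p$.

Apply Lemma 6 to the coefficients of $N_j$ and the points $(z_{n+l})_l$, and let $\Gamma_{j,n}=\Gamma^++\Gamma^-$. This window form has symbol $-\psi_jp$, where

$$\psi_j=1-\Big|\sum_l\pi_l^+\zeta^l\Big|^2-\Big|\sum_l\pi^-_l\zeta^l\Big|^2\in[0,1].$$

Now define

$$\begin{aligned}Q_n={}&\tfrac14\langle u_n,z_n\rangle+\delta\|(\Delta^m\xi)_n\|^2\\&+\sum_j\Big[2\ell^2\|(N_j(\sigma)z)_n\|^2+16\ell\|N_j\|_1^2\,\Gamma_{j,n}-\|(N_j(\sigma)u)_n\|^2\Big].\end{aligned}$$

Its symbol is

$$\delta|\zeta-1|^{2m}-(|a|^2-2\ell^2|b|^2)\Sigma-tp,\qquad t=\tfrac14+16\ell\sum_j\|N_j\|_1^2\psi_j\in[\tfrac14,\tfrac45],$$

which is nonpositive by (3). Every bracket in $Q_n$ is nonnegative by Lemma 6.

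Write $X_n=(z_n,\dots,z_{n+m-1})$. Since $\|u_n\|\le\|z_n\|$, any fixed number of initial terms of $\xi$ is bounded by a constant times $\|X_0\|$. If $z_n\to0$, then also $\xi_n\to0$. Lemma 7 therefore gives

$$\sum_{n\ge0}\Big[\tfrac14\langle u_n,z_n\rangle+\delta\|(\Delta^m\xi)_n\|^2\Big]\le C_1\|X_0\|^2\qquad\text{for every run with }z_n\to0, \tag{4}$$

where $C_1$ does not depend on $F$.

### A.3 Strongly monotone games

Let $F$ be $\mu$-strongly monotone, with $0<\mu\le\ell$. The operators

$$F_s=(1-s)\ell I+sF,\qquad s\in[0,1],$$

are all $\mu$-strongly monotone and $\ell$-Lipschitz, and they vanish at $0$. Call $s$ *good* if every run on $F_s$ tends to $0$. By (Pole), $s=0$ is good.

If $s$ is good, (4) gives $\sum_n\|X_n\|^2\le C_2\|X_0\|^2$ with $C_2=4mC_1/\mu$. So every run has $\|X_n\|\le\frac14\|X_0\|$ for some $1\le n\le T$, where $T=\lceil16C_2\rceil$.

We have $\|F_s(z)-F_{s'}(z)\|\le2\ell|s-s'|\|z\|$. Hence, during the first $T$ steps, the runs on $F_s$ and $F_{s'}$ from the same $X_0$ differ by at most $C_3|s-s'|\|X_0\|$. The constant $C_3$ is independent of $s$ and $s'$.

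If $|s-s'|\le1/(4C_3)$, every run on $F_{s'}$ therefore halves $\|X_n\|$ within $T$ steps. Repeating this shows that it converges linearly, so $s'$ is good. Finitely many such increments reach $s=1$.

### A.4 Monotone games

Now let $F$ be merely monotone. For $s<1$, the operator $F_s$ is strongly monotone, so (4) holds for all its runs. Letting $s\to1$ and using Fatou's lemma, every run on $F$ satisfies

$$\sum_n\|(\Delta^m\xi)_n\|^2<\infty. \tag{5}$$

Fix such a run. From here on, constants may also depend on it.

**Distance to the solution.** Let $\beta=b(1)/\tilde a(1)$, which is nonzero. For small $\lambda>0$, the polynomial $a+\lambda b$ has a root $1-\beta\lambda+O(\lambda^2)$. So (Pole) gives $\beta>0$.

Write $b=\beta\tilde a+(\zeta-1)\tilde b$, and put $x=\tilde a(\sigma)\xi$ and $v=\Delta\xi$. Then

$$u=\Delta x=\tilde a(\sigma)v,\qquad z=-\beta x-\tilde b(\sigma)v. \tag{6}$$

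Using $\langle u_n,z_n\rangle\ge0$, we obtain

$$\tfrac\beta2\big(\|x_{n+1}\|^2-\|x_n\|^2\big)\le\tfrac\beta2\|u_n\|^2-\langle u_n,(\tilde b(\sigma)v)_n\rangle.$$

The right side is a window form in $v$ with symbol $-p/|\zeta-1|^2$. By (2), this symbol is nonpositive near $\zeta=1$. It is therefore at most $C|\zeta-1|^{2m-2}$ on the whole circle. Subtracting $C\|(\Delta^{m-1}v)_n\|^2$ and applying Lemma 7 yields, for some fixed $J$,

$$\|x_{n_1+1}\|^2\le\|x_{n_0}\|^2+C\sum_{n\ge n_0}\|(\Delta^m\xi)_n\|^2+C\max_{l\in[n_0,n_0+J]\cup[n_1,n_1+J]}\|v_l\|^2. \tag{7}$$

**An interpolation bound.** For every positive multiple $T$ of $2m$ and every $l\ge T$,

$$\|v_l\|\le\frac CT\max_{l-T\le i\le l-T/2}\|\xi_i\|+C_T\sup_{i\ge l-T}\|(\Delta^m\xi)_i\|, \tag{8}$$

where $C$ is independent of $T$. To see this, let $P$ be the polynomial of degree less than $m$ that agrees with $\xi$ at $l-T,\dots,l-T+m-1$. On $[l-T,l+1]$, it differs from $\xi$ by at most a $T$-dependent multiple of the supremum in (8). Lagrange interpolation at the nodes $l-T+iT/(2m)$, $0\le i<m$, bounds $\|P(l+1)-P(l)\|$ by $C/T$ times the largest norm of $P$ at those nodes. This proves (8).

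**Conclusion.** Let $x_n^*=\max_{i\le n}\|x_i\|$. The roots of $\tilde a$ lie in the open unit disk, so $\max_{i\le n}\|\xi_i\|\le C(1+x_n^*)$. For $T\ge2J$, combining (5), (8) and (7) with $n_0=0$ gives

$$\|x_{n+1}\|^2\le C_T'+CT^{-2}(x_n^*)^2.$$

Taking $T$ large shows that $x$, and hence $\xi$, is bounded.

Letting $l\to\infty$ and then $T\to\infty$ in (8) gives $v_l\to0$. By (6), $z$ is bounded, $F(z_n)\to0$, and $z_n+\beta x_n\to0$. Inequality (7) now gives $\limsup\|x_n\|\le\liminf\|x_n\|$, so $\|z_n\|$ converges.

The zero placed at the origin was arbitrary. Thus $\|z_n-z^\star\|$ converges for every zero $z^\star$. Any cluster point of $(z_n)$ is a zero, and choosing it as $z^\star$ completes the proof of Theorem 2. ∎

## Appendix B. Separating the Gain Bands

This appendix proves Theorem 3. Again take $h=1$. All constants here are absolute.

### B.1 Two consequences of finite memory

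**Few band edges.** Let $E$ consist of the points of the circle where $|G|\in\{1,20\}$, together with seven equally spaced points. Each level set is the zero set of a nonzero trigonometric polynomial of degree at most $m$. Hence $|E|\le4m+7$.

Call the components of the complement of $E$ *gaps*. Each gap has length less than $1$. For each band, a gap is either contained in it or disjoint from it.

**Few sharp transitions.** Let

$$S=\frac a{a+b/2}=\frac1{1+G/2}.$$

By (Pole), $S$ is analytic on $|\zeta|\ge1$, including at infinity. By (2), $\Re G\ge-1$ on the circle away from $\zeta=1$. The maximum principle therefore gives $|S|\le2$ on $|\zeta|\ge1$.

The function $S$ takes each value at most $m$ times. Douglas's formula for the Dirichlet integral [11] and the area formula give

$$\frac1{4\pi^2}\iint\frac{|S(e^{\mathrm i\theta})-S(e^{\mathrm i\theta'})|^2}{|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|^2}\,d\theta\,d\theta'=\frac1\pi\int_{|\zeta|>1}|S'|^2\,dA\le4m.$$

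We have $|S|\ge2/3$ on $\Theta_{\rm low}$ and $|S|\le1/9$ on $\Theta_{\rm high}$. Consequently,

$$\iint_{\Theta_{\rm low}\times\Theta_{\rm high}}\frac{d\theta\,d\theta'}{|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|^2}\le64\pi^2m. \tag{9}$$

### B.2 Construction of the filters

We first allow complex coefficients. A symmetric triangular bump of height one has filter norm $1$, because its Fourier coefficients are nonnegative when it is centered at $0$.

The low-gain band consists of closed gaps and isolated points of $E$. Cover each isolated point by one narrow triangle that avoids $\Theta_{\rm high}$.

Now let $(x,x+\tau)$ be a gap in $\Theta_{\rm low}$. We cover its left half; right halves are treated symmetrically. Let $V_r$ be the trapezoid that equals $1$ for $|\theta-x|\le r$ and $0$ for $|\theta-x|\ge2r$. It is twice one triangle minus another, so $\|V_r\|_1\le3$.

For the *scales* $r=\tau/2,\tau/4,\dots$, put $\chi_r=V_r-V_{r/2}$. This function has two lobes. The right lobe is supported in $[x+r/2,x+2r]\subset\Theta_{\rm low}$. It is a sum of two triangles, of heights $1$ and $1/2$.

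Call the pair $(x,r)$ *blocked* if the support $[x-2r,x-r/2]$ of the left lobe meets $\Theta_{\rm high}$. All sufficiently small scales are unblocked, because the bands are closed and disjoint. We use the following filters.

- For each blocked scale, take the right lobe of $\chi_r$.
- For each maximal run of consecutive unblocked scales, take the sum of the $\chi_r$. This telescopes to a difference of two trapezoids. For the final, infinite run, take the single trapezoid to which it telescopes away from $x$.

Each filter has norm at most $6$ and vanishes on $\Theta_{\rm high}$. On $[x,x+\tau/2]$ the filters sum to $1$, and at most two are nonzero at any point. Their squares therefore sum to at least $1/2$ there. Their number is at most one plus twice the number of blocked scales.

### B.3 Counting the blocked scales

There are two kinds of blocked pairs.

*First kind: $[x-2r,x-r/2]\subset\Theta_{\rm high}$.* The rectangle $[x+r/2,x+r]\times[x-2r,x-r/2]$ contributes at least $1/12$ to the integral in (9). The first factors of these rectangles have disjoint interiors. So there are $O(m)$ such pairs.

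*Second kind: the remaining blocked pairs.* Here $[x-2r,x-r/2]$ contains a boundary point of $\Theta_{\rm high}$, and that point lies in $E$. Hence

$$1\le\sum_{\text{gaps }I\subset[x-2r,\,x]}\frac{2|I|}r. \tag{10}$$

We sum (10) over the pairs and bound the contribution of each gap $I$. Only scales $r\ge|I|/2$ occur. Consider those with $r\in[\rho,2\rho)$, where $\rho=2^{i-1}|I|$ and $i\ge0$.

The corresponding points $x$ lie in an arc of length $4\rho$. They are at least $2\rho$ apart, because each is followed by a gap of length at least $2r$. So there are at most three of them, each with one scale in this range.

The gap $I$ thus contributes at most $3\sum_{i\ge0}4\cdot2^{-i}=24$. There are at most $24|E|$ pairs of the second kind.

We have obtained $O(m)$ filters, each of norm at most $6$. To make them real, split the coefficients of each $N$ into real and imaginary parts, giving filters $N'$ and $N''$. Their norms are at most $\|N\|_1$, and

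$$|N'(\zeta)|^2+|N''(\zeta)|^2=\tfrac12\big(|N(\zeta)|^2+|N(\bar\zeta)|^2\big).$$

Both bands are symmetric under $\theta\mapsto-\theta$. After multiplication by $\sqrt2$, these real filters separate the bands at cost $O(m)$. ∎

## Appendix C. Construction of the Resonant Game

This appendix proves Theorem 4. We use two classical ideas. Trigonometric polynomials whose frequencies have distinct pairwise sums have comparable $L^p$ norms for $p\le4$ [13]. Also, $L^1$ minimization can recover the missing frequencies of a concentrated signal [5].

### C.1 The notch frequencies

Let $q$ be large. Put $R=q^5$ and $W(t)=\min\{1,R^2t^2\}$ for $|t|\le\pi$.

**Lemma 8.** *There is a set $B\subset\{1,\dots,R\}$ of size $q$ such that the sums $j+j'$, with $j\le j'$ in $B$, are distinct, and*

$$\sum_{j\in B}(1-\cos jt)\ge\frac q{20}W(t)\qquad(|t|\le\pi). \tag{11}$$

*Proof.* Draw $q$ elements independently and uniformly. A repetition or a nontrivial equality of two sums has probability at most $q^4/R\to0$.

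With probability tending to one, the average of $j^2$ over the sample is at least $R^2/4$. Since $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$, this gives (11) for $|t|\le\pi/R$.

For $\pi/R\le|t|\le\pi$, summing a geometric series gives $|\mathbb E\cos jt|\le1/(R\sin(\pi/2R))\le0.71$. Apply Hoeffding's inequality on a grid of this range with spacing at most $1/(10R)$. Except with probability $O(Re^{-cq})$, the sample average of $\cos jt$ is at most $0.8$ on the grid. This average is $R$-Lipschitz in $t$, so it is at most $0.9$ on the whole range. ∎

Let $A=\{1,\dots,2R\}\setminus B$. Let $\mathcal V=\mathcal V_A\oplus\mathcal V_B$ be the space of real trigonometric polynomials with frequencies in $\pm A$ and $\pm B$, and let $P_A,P_B$ be the two projections. We use the $L^2$ inner product, with $\int$ denoting the average over the circle.

For $\varphi\in\mathcal V_B$, write $\varphi=2\Re\varphi_+$, where $\varphi_+$ has frequencies in $B$. Distinctness of the sums gives $\int|\varphi_+|^4\le2\|\varphi_+\|^4$, so $\int\varphi^4\le8\|\varphi\|^4$. Hölder's inequality in the form $\int\varphi^2\le(\int|\varphi|^{1/2})^{4/7}(\int\varphi^4)^{3/7}$ then yields

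$$\Big(\int|\varphi|^{1/2}\Big)^4\ge8^{-3}\|\varphi\|^2\qquad(\varphi\in\mathcal V_B). \tag{12}$$

Let $w$ be the Fejér kernel of degree $2R$ minus its mean, and let $w_t(s)=w(s+t)$. Then $w\in\mathcal V$ is even and $\int|w|\le2$. Its coefficients $\hat w_j=1-|j|/(2R+1)$ are positive on $A\cup B$, and at least $1/2$ on $B$.

### C.2 A convex potential

**Lemma 9.** *Put $\kappa=360/q$ and $c_0=32^{-3}$. There are $\eta\in(0,1]$ and a convex function $\Phi$ on $\mathcal V$, with Lipschitz gradient, such that:*

1. *$\Phi$ is $c_0$-strongly convex on every translate of $\mathcal V_B$;*
2. *$\nabla\Phi(0)=0$, and $\nabla\Phi(w_t)=(\kappa P_B-\eta P_A)w_t$ for all $t$.*

*Proof.* **Step 1: strong convexity along $\mathcal V_B$.** Define

$$\Phi_0(g)=\max_{r\ge1}\Psi(r,g),\qquad\Psi(r,g)=r\int\rho-2r^2,\qquad\rho=\sqrt{r^2+g^2}.$$

Each $\Psi(r,\cdot)$ is convex, so $\Phi_0$ is convex. The integrand $r\rho$ is homogeneous of degree two, so its second derivatives are bounded. Moreover,

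$$\partial_r^2\Psi=\int\Big(\frac{3r}\rho-\frac{r^3}{\rho^3}\Big)-4\le-2.$$

The maximizer $r(g)$ is therefore unique and Lipschitz in $g$. It follows that $\nabla\Phi_0(g)=\nabla_g\Psi(r(g),g)$ is Lipschitz. This gradient vanishes at $g=0$.

At the maximizer, $\partial_r\Psi=\int\rho+\int r^2/\rho-4r\le0$, so $\int\rho\le4r$. Take $\varphi\in\mathcal V_B$. By Hölder's inequality and (12), the second derivative of $\Psi(r(g),\cdot)$ at $g$ in direction $\varphi$ is

$$r^3\int\frac{\varphi^2}{\rho^3}\ \ge\ \frac{r^3\big(\int|\varphi|^{1/2}\big)^4}{\big(\int\rho\big)^3}\ \ge\ c_0\|\varphi\|^2.$$

The function $\Psi(r(g),\cdot)$ touches $\Phi_0$ from below at $g$. Along any line in direction $\varphi$, the second derivative of $\Phi_0$ thus obeys the same lower bound wherever it exists. Since $\nabla\Phi_0$ is Lipschitz, $\Phi_0$ has property 1.

**Step 2: the gradient on the orbit.** Let $D$ be a real Fourier multiplier, acting by $D_j$ on the frequencies $\pm j$. Define

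$$\mathcal E_D(t)=\langle Dw,w-w_t\rangle=2\sum_{j=1}^{2R}D_j\hat w_j^2(1-\cos jt).$$

For each $D$ we have $|\mathcal E_D|\le C_DW$ with some finite $C_D$. By (11), $\mathcal E_{\kappa P_B}\ge9W$.

Since $\partial_r\Psi(1,w)\le3+1-4=0$, we have $r(w)=1$. So $\nabla\Phi_0(w)$ is the projection onto $\mathcal V$ of the even function $w/\sqrt{1+w^2}$. It therefore equals $D^0w$ for a real multiplier $D^0$. Translation invariance gives $\nabla\Phi_0(w_t)=D^0w_t$ for all $t$.

Now

$$\mathcal E_{D^0}(t)=\int\frac w{\sqrt{1+w^2}}\,(w-w_t)$$

is an even trigonometric polynomial of degree at most $2R$. It is bounded by $4$ and vanishes at $0$. Bernstein's inequality bounds its second derivative by $16R^2$. Hence $\mathcal E_{D^0}\le8W$.

**Step 3: correcting the gradient.** Put $D=\kappa P_B-\eta P_A-D^0$. For small $\eta>0$ we have $\mathcal E_D\ge W/2$. For small $\epsilon>0$ we then have $\mathcal E_{D-\epsilon D^2}\ge0$.

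Let $\mathcal C$ be the convex hull of the points $(I-\epsilon D)w_t$. It is compact, and it contains their average $0$. For all $s$ and $t$,

$$\langle Dw_t,(I-\epsilon D)(w_s-w_t)\rangle=-\mathcal E_{D-\epsilon D^2}(s-t)\le0.$$

So the projection of $w_t$ onto $\mathcal C$ is $(I-\epsilon D)w_t$. The convex function $\operatorname{dist}(\cdot,\mathcal C)^2/(2\epsilon)$ therefore has a Lipschitz gradient, equal to $Dw_t$ at $w_t$ and to $0$ at $0$. Adding it to $\Phi_0$ gives $\Phi$. ∎

### C.3 A flat game with a large apparent gain

Let $\Lambda$ be a Lipschitz constant of $\nabla\Phi$. For $x\in\mathcal V_A$, $y\in\mathcal V_B$ and a parameter $M\ge1$, define

$$f_0(x,y)=\min_{v\in\mathcal V_B}\big\{\Phi(x/M+v)-\langle y,v\rangle\big\}.$$

This function is convex in $x$ and concave in $y$. The minimizer $v$ is unique and is characterized by $P_B\nabla\Phi(x/M+v)=y$. The operator of the game is

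$$F_0(x,y)=\big(M^{-1}P_A\nabla\Phi(x/M+v),\ v\big),\qquad F_0(0)=0.$$

For two inputs $(x,y)$ and $(x',y')$, strong convexity gives

$$c_0\|v-v'\|\le\|y-y'\|+\frac\Lambda M\|x-x'\|.$$

The first component of $F_0$ changes by at most $\frac\Lambda M\big(\frac1M\|x-x'\|+\|v-v'\|\big)$. Fix $M$ so large that $F_0$ is $(2/c_0)$-Lipschitz.

Consider the closed curve $Z_t=(x_t,y_t)=(MP_Aw_t,\ \kappa P_Bw_t)$. By Lemma 9, the minimizer at $Z_t$ is $P_Bw_t$. Therefore

$$F_0(Z_t)=\big(-\eta M^{-2}x_t,\ \kappa^{-1}y_t\big). \tag{13}$$

Along this curve, $F_0$ amplifies the frequencies in $B$ by $q/360$, although its Lipschitz constant is absolute.

Put $\tau=\kappa(\frac13-\frac1q)$ and $\nu=\tau\eta/M^2$. Both are positive and $O(1/q)$.

### C.4 The method

Take $\theta_0=2\pi/T$ with an integer $T>4R$, and take $0<\varepsilon<1/q$. Define

$$Y(\zeta)=(1-\varepsilon q)\Big(1-\frac1\zeta\Big)+\frac\varepsilon2\sum_{j\in\pm B}\frac{\zeta+e^{\mathrm ij\theta_0}}{\zeta-e^{\mathrm ij\theta_0}},\qquad G=\frac1Y+\frac4{1+Y}-3.$$

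The function $G$ is real rational, of degree at most $4q+2$. It vanishes at infinity, because $Y(\infty)=1$.

On $|\zeta|\ge1$, we have $\Re Y>0$ wherever $Y$ is finite, apart from a simple zero at $\zeta=1$. So the only pole of $G$ in this region is a simple pole at $1$. Writing $G=b/a$ in lowest terms, with $a$ monic, gives a method of the form (Mem).

**Pole test.** Let $|\zeta|\ge1$ and $\zeta\ne1$.

- If $|Y|<1/4$, then $\Re G\ge1-|4Y/(1+Y)|>0$.
- Otherwise, including when $Y=\infty$, we have $|1/Y|\le4$ and $|4/(1+Y)-3|\le3$, so $|G|\le7$.

A root $\zeta$ of $a+\lambda b$ with $\lambda\ne0$ satisfies $G(\zeta)=-1/\lambda$. If $|\zeta|\ge1$ and $\Re\lambda\ge0$, this forces $|\lambda|\ge1/7$. Hence $h_{\rm pole}\ge1/7$.

**Required gains.** Let $\lambda_j=-1/G(e^{\mathrm ij\theta_0})$. For $j\in B$ we have $Y=\infty$, so $\lambda_j=1/3$.

For $j\in A$, we have $Y(e^{\mathrm ij\theta_0})\to1-e^{-\mathrm ij\theta_0}$ as $\varepsilon\to0$. Also $1/G\to0$ as $Y\to0$. Choose first $T$ large and then $\varepsilon$ small, so that $|\lambda_j|<\nu$ for all $j\in A$.

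### C.5 The periodic orbit

Let $U$ be the linear map on $\mathcal V_A$ that multiplies frequency $j\in A$ by $\nu+\lambda_j$, and frequency $-j$ by the conjugate. Its symmetric part $U_{\rm s}$ is positive definite, and $\|U\|\le2\nu$. Define

$$F(x,y)=\tau F_0(x,y)+(Ux,\ y/q).$$

This operator is strongly monotone and $O(1/q)$-Lipschitz, and $F(0)=0$.

By (13), for each $j\in A\cup B$, the $j$th Fourier coefficient of $F(Z_t)$ is $\lambda_j$ times that of $Z_t$. Along the sequence $z_n=Z_{n\theta_0}$, this coefficient is proportional to $e^{\mathrm ijn\theta_0}$. Since

$$a(e^{\mathrm ij\theta_0})+\lambda_jb(e^{\mathrm ij\theta_0})=0,$$

the sequence $(z_n)$ is a nonconstant periodic run of the method with $\gamma=1$.

It remains to realize this run in a zero-sum game. Let $U_{\rm a}=U-U_{\rm s}$ and

$$f(x,y)=\tau f_0(x,y)+\tfrac12\langle U_{\rm s}x,x\rangle-\tfrac1{2q}\|y\|^2.$$

Consider the symmetrized game

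$$\min_{z=(x,y)}\ \max_{z'=(x',y')}\ f(x,y')-f(x',y)+\langle U_{\rm a}x',x\rangle.$$

It is strongly convex–strongly concave, and its operator is $O(1/q)$-Lipschitz. At a point $(z,z)$, that operator equals $(F(z),F(z))$. Thus $(z_n,z_n)$ is the required periodic orbit. ∎

## Appendix D. Methods with Several Gradients per Step

This appendix proves Proposition 5. The bracket in the update vanishes for linear operators, so on (QD) the method is RK4. Its multiplier is $\mathcal R(-\gamma(\mu+\mathrm i\omega))$, where $\mathcal R(s)=\sum_{j\le4}s^j/j!$. We have

$$|\mathcal R(\mathrm iy)|^2=1-\frac{y^6}{72}+\frac{y^8}{576},$$

and near $s=0$ the modulus $|\mathcal R(s)|$ increases with $\Re s$. This gives convergence on (QD) for small $\gamma L$.

On $\mathbb C\cong\mathbb R^2$, let $F(z)=\mathrm iz+z-\Pi(z)$, where $\Pi$ is the projection onto the closed unit disk. This operator is monotone and $2$-Lipschitz, and its only zero is $0$. By rotational symmetry, the ratio $|z_+|/|z|$ is a continuous function of $|z|$. For small $|z|$ it equals $|\mathcal R(\mathrm i\gamma)|<1$.

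Now take $|z|^2=1/(1+\gamma^2/4)$. Relative to $|z|^2$, the four RK4 stages have squared moduli

$$1,\qquad 1+\frac{\gamma^2}4,\qquad 1-\frac{\gamma^2}4+\frac{\gamma^4}{16},\qquad 1-\frac{\gamma^4}4+\frac{\gamma^6}{16}.$$

For small $\gamma$ they all lie in the unit disk, where $F$ is linear. The two points $z\pm\gamma F(z)$ have modulus $r=\sqrt{(1+\gamma^2)/(1+\gamma^2/4)}>1$. Therefore

$$\frac{|z_+|}{|z|}=\big|\mathcal R(-\mathrm i\gamma)+2\gamma(1-1/r)\big|=1+\tfrac34\gamma^3+O(\gamma^5)>1.$$

At some intermediate radius the ratio equals one. The circle of that radius is invariant, and runs started on it do not converge to the zero of $F$. ∎
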